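# MINIMIZATION OF FUNCTIONALS OF A DISTRIBUTION UNDER LINEAR CONSTRAINTS: CONVERGENCE RATES FROM THE CONCENTRATION OF NEARLY OPTIMAL DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gaivoronski proved convergence, without a rate, of a linearization method for minimizing a functional of a probability distribution on a compact set under finitely many moment inequalities. We replace the finite subproblem of that method by a regularized one, which is assumed to be solved exactly. From a strictly feasible start, the new method stays feasible and approaches stationarity whenever the derivatives of the functional are bounded and equicontinuous.

Rates are obtained when the functional is, up to a linear term, a convex function with Lipschitz gradient of a Hilbert-valued moment. If the moment map is smooth, convergence is geometric as soon as the optimal reduced cost has finitely many zeros, each of any finite order. If the function is also strongly convex and the moment map is Gaussian, it is enough that a solution has finite support. If nearly optimal distributions satisfy an error bound around a set of dimension $\delta$ and the moment map has smoothness $r$, the error after $k$ iterations is $O(k^{-1-2r/\delta})$. For integer $r$ and $\delta$, no method that adds one support point per iteration has a better worst-case exponent.

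## 1. INTRODUCTION

In stochastic programming, experimental design, deconvolution and information theory, the unknown is often a probability distribution $H$ on a compact set $X\subset R^n$. We study the problem

$$\min \Psi(H),\qquad H\in G, \tag{1}$$

$$G=\Big\{H:\ \int_X f^i(x)\,dH(x)\le 0,\ i=1,\dots,m\Big\}. \tag{2}$$

An important special case is

$$\Psi(H)=F\Big(\int_X\Phi\,dH\Big)+\int_X q\,dH, \tag{3}$$

where $q$ is continuous, $\Phi$ maps $X$ continuously into a Hilbert space $Y$, and $F$ is convex on $Y$ with an $L$-Lipschitz gradient.

Gaivoronski [1] solved (1)-(2) by combining linearization with cutting planes. An iteration of his Algorithm 1a minimizes one reduced cost function over $X$, stores the minimizer, and updates the probabilities of the stored points. Theorems 3 and 5 of [1] establish convergence when the derivative of $\Psi$ is Lipschitz in $H$, but do not estimate its speed. Later work has followed three lines.

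The first assumes only smoothness. Without moment constraints, linearization has error $O(1/k)$ for convex functionals [2]. The conditional gradient methods of [3] admit functional constraints and have error $O(1/\sqrt k)$.

The second line exploits the discreteness of the solution. For penalized analogues of (3) without moment constraints, geometric convergence is proved in [4-7] under non-degeneracy conditions. In the form given in [7], $F$ must be strongly convex near the optimum and the optimal reduced cost must have finitely many zeros. Each zero must have a definite Hessian and carry positive mass, and the values of $\Phi$ at the zeros must be linearly independent.

The third line exploits small dimension. Cutting-plane methods need $O(\log(1/\varepsilon))$ linear minimizations when $Y$ has a fixed finite dimension [8], and they can adapt to the span of the observed gradients [9]. Related polynomial rates depend on the entropy of the whole dictionary [10], or on $n$ and the regularity of the problem [11].

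Here we construct a method whose speed depends on where the nearly optimal distributions are concentrated. As in [1], every iteration makes one approximate minimization over $X$ and adds at most one point. Theorem 1 proves convergence under weaker assumptions than those made for Algorithm 1a. The main result, Theorem 2, bounds the number of iterations for convex functionals whose derivatives are controlled in a Hilbert norm.

For (3), with moment constraints and with $Y$ of infinite dimension, this bound gives geometric convergence in two cases which, to our knowledge, earlier results do not cover. In the first, $\Phi$ is smooth and the optimal reduced cost has finitely many zeros of arbitrary finite order. None of the other non-degeneracy conditions is needed. In the second, $F$ is strongly convex, $\Phi$ is Gaussian and a solution has finite support. The reduced cost may then even vanish identically.

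The method adapts the inscribed ellipsoids of Tarasov, Khachiyan and Erlikh [12], and part 1 of the proof of Theorem 2 is a version of their volume argument. Volume is replaced by a Gaussian relative entropy, as in confidence-weighted learning [13]. Equation (10) below is a regularized form of the equation for $\ell_1$ Lewis weights [14]. The division into stages resembles that of lazy conditional gradient methods [15].

## 2. CHARACTERIZATION OF NEARLY OPTIMAL DISTRIBUTIONS

The following assumptions hold throughout.

**A1.** $X$ is compact and $f^1,\dots,f^m$ are continuous.

**A2.** For all $H,H'\in G$, as $\alpha\downarrow0$,

$$\Psi(H+\alpha(H'-H))=\Psi(H)+\alpha\int f^0(x,H)\,d(H'-H)+o(\alpha). \tag{4}$$

The functions $f^0(\cdot,H)$, $H\in G$, are uniformly bounded and equicontinuous.

**A3.** Some distribution satisfies all the inequalities in (2) strictly.

These follow from the assumptions of Section 5 of [1]. There the map $H\mapsto f^0(\cdot,H)\in C(X)$ is Lipschitz on the weakly compact set $G$, so its image is compact. We assume neither this Lipschitz condition nor uniformity of the remainder in (4).

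By (4), $\Psi$ is differentiable along every segment of $G$. The mean value theorem gives

$$|\Psi(H')-\Psi(H)|\le\sup_{H''\in G}\Big|\int f^0(x,H'')\,d(H'-H)\Big|.$$

By the Arzelà-Ascoli theorem $\Psi$ is therefore weakly continuous, and it has a minimizer $H^*$ on $G$. Define the error and the gap by

$$e(H)=\Psi(H)-\Psi(H^*),\qquad \gamma(H)=\sup_{H'\in G}\int f^0(x,H)\,d(H-H').$$

The equality $\gamma(H)=0$ is the necessary condition for a minimum. For convex $\Psi$ we have $e(H)\le\gamma(H)$.

The *reduced cost* associated with $H\in G$ and multipliers $u\ge0$ is

$$p(x)=f^0(x,H)-\int f^0(\cdot,H)\,dH+\sum_{i=1}^m u_if^i(x). \tag{5}$$

For every $H'\in G$,

$$\int p\,dH'\le\int f^0(x,H)\,d(H'-H),\qquad\text{and hence}\qquad \gamma(H)\le-\min_X p. \tag{6}$$

Since $\gamma(H^*)=0$, the distribution $H^*$ minimizes $\int f^0(x,H^*)\,dH$ on $G$. By A3 and the Lagrange multiplier theorem, it has multipliers for which the reduced cost $p^*$ is nonnegative on $X$ (compare Theorem 2 of [1]). Any such $p^*$ may be used below. For convex $\Psi$, (6) implies

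$$\int p^*\,dH\le e(H),\qquad H\in G. \tag{7}$$

We express concentration near a nonempty compact set $Z\subset X$ by the error bound

$$\Big(\int \operatorname{dist}(x,Z)^r\,dH\Big)^2\le M\,e(H),\qquad H\in G. \tag{8}$$

It can come either from the reduced cost or from the curvature of $F$.

**Lemma 1**

Let $\Psi$ be convex and $r>0$. Suppose that one of the following holds:

1. $p^*(x)\ge c\operatorname{dist}(x,Z)^\kappa$ on $X$, where $c>0$ and $0<\kappa\le2r$.
2. $\Psi$ has the form (3) with $F$ strongly convex, and some function $w=\langle g,\Phi\rangle+\text{const}$, $g\in Y$, satisfies $w(x)\ge\operatorname{dist}(x,Z)^r$ on $X$ and $\int w\,dH^*=0$.

Then (8) holds for some $M$.

**Proof**

In the first case $\operatorname{dist}(x,Z)^{2r}\le Mp^*(x)$ for some $M$, because $X$ is bounded. Apply Jensen's inequality and (7).

In the second case let $\omega$ be the modulus of strong convexity and put $y=\int\Phi\,d(H-H^*)$. Since $\gamma(H^*)=0$, we have $e(H)\ge\omega\|y\|^2/2$. Also

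$$\int\operatorname{dist}(x,Z)^r\,dH\le\int w\,d(H-H^*)=\langle g,y\rangle .$$

Thus $M=2\|g\|^2/\omega$ will do. ∎

## 3. A REGULARIZING FUNCTIONAL

Fix a continuous map $\Phi$ from $X$ into a Hilbert space $Y$. For the moment it need not be related to $\Psi$. Let $\psi=(\psi_1,\dots,\psi_l)$ be a basis of the span of $1,f^1,\dots,f^m$, with $\psi_1=1$. Thus $l\le m+1$. Put

$$a(x)=(\psi(x),\Phi(x))\in R^l\oplus Y,$$

and let $P$ be the orthogonal projection onto $Y$.

Let $\mu$ be a nonnegative measure with finite support. Choose a finite-dimensional subspace $Y_0\subset Y$ containing $\Phi(\operatorname{supp}\mu)$. For a positive definite operator $\Sigma$ on $R^l\oplus Y_0$, write

$$|a|_\Sigma=\langle a,\Sigma a\rangle^{1/2},\qquad R(\Sigma)=\tfrac12\big(\operatorname{tr}P\Sigma-\dim Y_0-\ln\det\Sigma\big).$$

Define

$$\Omega(\mu)=\inf_{\Sigma}\Big\{R(\Sigma)+\int|a(x)|_\Sigma\,d\mu\Big\}. \tag{9}$$

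Call $\mu$ *regular* if the vectors $\psi(x)$, $x\in\operatorname{supp}\mu$, span $R^l$.

**Lemma 2**

If $\mu$ is not regular, then $\Omega(\mu)=-\infty$. If $\mu$ is regular, the following statements hold.

1. The infimum in (9) is attained at a unique $\Sigma=\Sigma(\mu)$, characterized by

$$\Sigma^{-1}=P+\int\frac{aa^T}{|a|_\Sigma}\,d\mu. \tag{10}$$

   Enlarging $Y_0$ extends $\Sigma$ by the identity. It changes neither $\Omega(\mu)$ nor the number $\nu(\mu)=\int|a|_\Sigma\,d\mu$.

2. For finitely supported $\mu'\ge0$, the one-sided derivative of $\Omega$ at $\mu$ in the direction $\mu'-\mu$ is $\int|a|_\Sigma\,d(\mu'-\mu)$. Moreover,

$$\Omega(\mu)\le\Omega(t\mu)\le\Omega(\mu)+\nu(\mu),\qquad 1\le t\le2. \tag{11}$$

3. $|a(x)|_\Sigma\ge1/\mu(X)$ for all $x\in X$.

4. For every finite-dimensional subspace $V\subset Y$,

$$\nu(\mu)\le m+1+\dim V+\int\operatorname{dist}(\Phi(x),V)\,d\mu. \tag{12}$$

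**Proof**

If $\mu$ is not regular, take a nonzero $v\in R^l$ orthogonal to $\psi(\operatorname{supp}\mu)$. Then put $\Sigma=I+tvv^T$ and let $t\to\infty$. From now on $\mu$ is regular.

1. In terms of $A=\Sigma^{1/2}$ and the Frobenius norm, the expression in (9) equals

$$\tfrac12\|AP\|_F^2-\ln\det A+\int\|Aa\|\,d\mu+\text{const}.$$

This is smooth and strictly convex on positive definite matrices. Regularity makes $\|AP\|_F+\int\|Aa\|\,d\mu$ a norm of $A$. Hence the sublevel sets are compact subsets of the positive definite cone. There is exactly one critical point, and it is the minimizer. Differentiation with respect to $\Sigma$ gives (10).

On a larger space $\Sigma\oplus I$ satisfies (10), and $R(\Sigma\oplus I)=R(\Sigma)$. In the sequel we enlarge $Y_0$ without comment whenever further vectors are involved.

2. Let $\mu_\alpha=\mu+\alpha(\mu'-\mu)$ and $\Sigma_\alpha=\Sigma(\mu_\alpha)$ for $0<\alpha\le1/2$. By (9),

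$$\int|a|_{\Sigma_\alpha}\,d(\mu'-\mu)\le\frac{\Omega(\mu_\alpha)-\Omega(\mu)}{\alpha}\le\int|a|_\Sigma\,d(\mu'-\mu).$$

Since $\mu_\alpha\ge\mu/2$, the operators $\Sigma_\alpha$ stay in a compact sublevel set of the objective for $\mu/2$. Uniqueness gives $\Sigma_\alpha\to\Sigma$, which proves the formula for the derivative. The left inequality in (11) is immediate from (9). The right one follows by using $\Sigma(\mu)$ as a trial operator for $t\mu$.

3. Let $v$ be the first coordinate vector, so that $\langle v,a(x)\rangle=1$ and $Pv=0$. Let $b$ be the minimum of $|a|_\Sigma$ on $\operatorname{supp}\mu$. By (10), $\langle v,\Sigma^{-1}v\rangle\le\mu(X)/b$. The Cauchy-Schwarz inequality then gives $|a(x)|_\Sigma^2\ge b/\mu(X)$ for every $x$. At a point where $b$ is attained this says $b\ge1/\mu(X)$, and the claim follows.

4. Put $U=R^l\oplus V$, and let $E$ be the orthogonal projection onto $AU$. By (10),

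$$Q=\int\frac{(Aa)(Aa)^T}{\|Aa\|}\,d\mu=I-APA\preceq I.$$

With $y(x)=(I-E)Aa(x)$ we obtain

$$\nu(\mu)=\operatorname{tr}EQ+\operatorname{tr}(I-E)Q\le\dim U+\int\frac{\|y\|^2}{\|Aa\|}\,d\mu\le\dim U+\int\|y\|\,d\mu.$$

The vector $Ay$ is orthogonal to $U$. In particular $PAy=Ay$, so $\|Ay\|^2\le\langle Ay,\Sigma^{-1}Ay\rangle=\|y\|^2$. Consequently

$$\|y\|^2=\langle Ay,a\rangle\le\|Ay\|\operatorname{dist}(a,U)\le\|y\|\operatorname{dist}(\Phi,V).$$

This gives (12). ∎

On measures supported in a fixed finite set, $\Omega$ is an infimum of affine functions. It is therefore concave and upper semicontinuous.

## 4. NUMERICAL METHOD AND ITS CONVERGENCE

The method runs in stages $j=0,1,\dots$. Their positive parameters satisfy

$$\eta_j=2^j\eta_0,\qquad \sigma_j/2\le\sigma_{j+1}\le\sigma_j,\qquad \beta_j=\eta_j\sigma_j.$$

In particular $1\le\beta_{j+1}/\beta_j\le2$. For finite $S\subset X$, let $G(S)$ consist of the members of $G$ supported in $S$.

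We need a finitely supported, regular, strictly feasible distribution $H^0$. By Carathéodory's theorem the distribution in A3 can be taken with finite support. Moving a small mass to $l$ suitable points makes it regular. We regard $H^0$ as given.

**Algorithm 1**

1. Set $S=\operatorname{supp}H^0$ and $j=0$.

2. Iteration $s=1,2,\dots$ consists of three steps.

(i) Find a solution $H^s$ of

$$\min_{H\in G(S)}\ \{\eta_j\Psi(H)-\Omega(\beta_jH)\}. \tag{13}$$

Put $\Sigma=\Sigma(\beta_jH^s)$ and $\nu=\nu(\beta_jH^s)$. Take multipliers $u\ge0$ for which the reduced cost (5) of $H^s$ satisfies

$$\int p\,dH^s=0,\qquad \eta_jp(x)+\nu\ge\beta_j|a(x)|_\Sigma\quad\text{for }x\in S. \tag{14}$$

(ii) Find $x^s\in X$ with $p(x^s)\le\min_Xp+\nu/\eta_j$.

(iii) If $p(x^s)\le-\nu/\eta_j$, add $x^s$ to $S$. Otherwise end the stage, output $\hat H_j=H^s$, and increase $j$ by one.

We write $\tilde H^k$ for the most recent output after $k$ iterations. Before the first output, $\tilde H^k=H^0$.

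Step (i) is well defined. The objective in (13) is lower semicontinuous on a compact set and finite at $H^0$, so it has a minimizer, which must be regular. By (4) and Lemma 2, this minimizer solves the linear program on $G(S)$ with cost

$$c(x)=\eta_jf^0(x,H^s)-\beta_j|a(x)|_\Sigma.$$

Linear programming duality provides $u\ge0$ with $c+\eta_j\sum_i u_if^i\ge\int c\,dH^s$ on $S$ and $\sum_iu_i\int f^i\,dH^s=0$. This is (14).

When a stage ends, $\min_Xp>-2\nu/\eta_j$. By (6), its output comes with the computable estimate

$$\gamma(\hat H_j)\le 2\nu(\beta_j\hat H_j)/\eta_j. \tag{15}$$

**Remark.** For convex $\Psi$, problem (13) is a finite-dimensional convex program. Its regularizing term depends on $\Phi$ only through the numbers $\langle\Phi(x),\Phi(x')\rangle$, $x,x'\in S$. The functional $\Psi$ is needed only at feasible distributions with finite support.

**Theorem 1**

Suppose that A1-A3 hold. Convexity of $\Psi$ is not required, and $\Phi$ may be any continuous map. Then

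1. Every stage is finite and $\gamma(\tilde H^k)\to0$.
2. If $f^0$ is continuous on $X\times G$, every weak limit point $H$ of $\tilde H^k$ satisfies $\gamma(H)=0$.
3. If $\Psi$ is convex, $e(\tilde H^k)\to0$.

**Proof**

Fix a stage $j$. Inequality (12) with $V=\{0\}$ bounds $\nu$ throughout this stage. By (14) and part 3 of Lemma 2,

$$p(x)\ge(1-\nu)/\eta_j,\qquad x\in S.$$

Integrate this against $H^0$. Since $f^0$ is bounded and $H^0$ is strictly feasible, the multipliers of the stage are bounded. Its reduced costs are therefore equicontinuous.

At an added point, $p$ is smaller by at least $1/\eta_j$ than at every point of $S$. Hence the points added during the stage are separated by a fixed positive distance. By compactness there are finitely many of them.

For every finite-dimensional $V$, (12) and (15) give

$$\limsup_{j\to\infty}\gamma(\hat H_j)\le2\sigma_0\max_X\operatorname{dist}(\Phi,V).$$

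The set $\Phi(X)$ is compact, so the right side can be made arbitrarily small. This proves statement 1.

For statement 2, fix $H'\in G$ and pass to the limit in $\int f^0(x,\tilde H^k)\,d(\tilde H^k-H')\le\gamma(\tilde H^k)$. Statement 3 follows from $e\le\gamma$. ∎

**Remark.** This proof uses only (14). In the nonconvex case a regular stationary point of (13) is therefore sufficient.

## 5. ESTIMATING THE NUMBER OF ITERATIONS

From now on $\Psi$ is convex. Put

$$B(H,H')=\Psi(H)-\Psi(H')-\int f^0(x,H')\,d(H-H')\ge0.$$

The work of the method will be measured by the numbers

$$d_j=m+1+\inf_V\Big\{\dim V+\sup_{H\in G}\Big[\beta_j\int\operatorname{dist}(\Phi,V)\,dH-\frac{\eta_j}4e(H)\Big]\Big\}, \tag{16}$$

where $V$ ranges over finite-dimensional subspaces of $Y$. Taking $H=H^*$ shows that $d_j\ge1$.

Because of the last term in (16), $V$ has to approximate $\Phi$ well only where nearly optimal distributions put their mass. Thus $d_j$ can stay bounded although $\Phi(X)$ spans a space of infinite dimension. The algorithm knows neither $V$ nor $d_j$.

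**Theorem 2**

Suppose that:

1. A1-A3 hold and $\Psi$ is convex.
2. For all $H,H'\in G$ there is a $g\in Y$ such that $f^0(\cdot,H')-f^0(\cdot,H)-\langle g,\Phi(\cdot)\rangle$ is a linear combination of $\psi_1,\dots,\psi_l$, and

$$\|g\|^2\le\sigma_j^2\big(\tfrac1{16}+4\eta_jB(H,H')\big)\quad\text{for all }j. \tag{17}$$

Then, for every $J\ge0$,

$$e(\hat H_J)\le\gamma(\hat H_J)\le4d_J/\eta_J,$$

and stage $J$ ends at an iteration

$$k_J\le C_0+51\sum_{j<J}d_j.$$

Here $C_0=1+10\big(\beta_0\max_X\|a\|-\Omega(\beta_0H^0)+\eta_0e(H^0)\big)$.

**Remark.** Condition (17) can be met in either of two ways.

(a) If $\|g\|^2\le2L\,B(H,H')$, take $\sigma_j=\sqrt{L/(2\eta_j)}$. This covers every functional (3). There $g$ is the difference of two gradients of $F$, and the inequality is the standard one for convex functions with $L$-Lipschitz gradient [16].

(b) If only $\|g\|\le D$ is known, with $D>0$, take $\sigma_j=4D$. The derivative need not be Lipschitz in $H$.

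**Proof**

Define $\Theta_j(H)=\Omega(\beta_jH)-\eta_je(H)$. If iteration $s$ belongs to stage $j$, put $\Theta^s=\Theta_j(H^s)$. This is the maximum of $\Theta_j$ on the current set $G(S)$.

1. We first show that $\Theta^{s+1}\ge\Theta^s+1/10$ whenever iteration $s$ adds a point.

Omit the index $j$. Let $H,p,\nu,\Sigma$ refer to iteration $s$ and the primed letters to iteration $s+1$. Let $S$ be the set before the addition. Put

$$h=(\eta p+\nu)/\beta,\qquad h'=(\eta p'+\nu')/\beta.$$

By (14) and step (iii),

$$h\ge|a|_\Sigma\ \text{ on }S,\qquad h'\ge|a|_{\Sigma'}\ \text{ on }S\cup\{x^s\},\qquad h(x^s)\le0.$$

Assumption 2 gives $h'-h=\langle\Delta,a\rangle$ for a vector $\Delta$ with $P\Delta=g/\sigma$. In particular $\langle\Delta,a(x^s)\rangle\ge|a(x^s)|_{\Sigma'}>0$. By the Cauchy-Schwarz inequality,

$$\langle\Delta,\Sigma'^{-1}\Delta\rangle\ge1. \tag{18}$$

Write $B=B(H,H')$. From (14) and (6),

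$$\beta\int h\,dH=\nu,\qquad \beta\int h'\,dH\le\nu'+\eta\big(\Psi(H)-\Psi(H')-B\big).$$

Call a positive definite $\Sigma''$ *admissible* if $|a|_{\Sigma''}\le(h+h')/2$ on $S$. Using such an operator in (9), we find

$$2\Omega(\beta H)\le2R(\Sigma'')+\nu+\nu'+\eta\big(\Psi(H)-\Psi(H')-B\big).$$

Substitute $\nu=\Omega(\beta H)-R(\Sigma)$ and $\nu'=\Omega(\beta H')-R(\Sigma')$. The result is

$$\Theta^{s+1}-\Theta^s\ge\eta B+\tfrac12\operatorname{tr}P(\Sigma+\Sigma'-2\Sigma'')+\ln\frac{\det\Sigma''}{\sqrt{\det\Sigma\,\det\Sigma'}}. \tag{19}$$

Choose an invertible $T$ and a positive diagonal $\Lambda=\operatorname{diag}(\lambda_i)$ with $\Sigma=TT^T$ and $\Sigma'=T\Lambda^2T^T$. There are two cases.

1(a) Some $\lambda_i$ is less than $1/2$. Take $\Sigma''=\frac14T(I+\Lambda)^2T^T$. It is admissible because

$$|a|_{\Sigma''}=\tfrac12\|T^Ta+\Lambda T^Ta\|\le\tfrac12\big(|a|_\Sigma+|a|_{\Sigma'}\big).$$

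Also $\Sigma+\Sigma'-2\Sigma''=\frac12T(I-\Lambda)^2T^T\succeq0$. The right side of (19) is thus at least

$$\sum_i\ln\frac{(1+\lambda_i)^2}{4\lambda_i}.$$

Every term is nonnegative, and a term with $\lambda_i<1/2$ exceeds $\ln(9/8)>1/10$.

1(b) All $\lambda_i$ are at least $1/2$. Put $\Gamma=T\Lambda T^T$ and take $\Sigma''=\Gamma+\frac14\Delta\Delta^T$. On $S$,

$$|a|_{\Sigma''}^2=\langle T^Ta,\Lambda T^Ta\rangle+\tfrac14(h'-h)^2\le hh'+\tfrac14(h'-h)^2=\tfrac14(h+h')^2,$$

so $\Sigma''$ is admissible. Since

$$\Sigma+\Sigma'-2\Sigma''=T(I-\Lambda)^2T^T-\tfrac12\Delta\Delta^T,$$

the trace term in (19) is at least $-\|g\|^2/(4\sigma^2)$. By (17) this is at least $-\frac1{64}-\eta B$.

Next, $\det\Gamma=\sqrt{\det\Sigma\det\Sigma'}$, and $\Gamma\preceq2\Sigma'$ because $\lambda_i\le2\lambda_i^2$. By (18), the last term of (19) equals

$$\ln\big(1+\tfrac14\langle\Delta,\Gamma^{-1}\Delta\rangle\big)\ge\ln\tfrac98.$$

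Hence $\Theta^{s+1}-\Theta^s\ge\ln\frac98-\frac1{64}>\frac1{10}$.

2. Now consider the end of a stage. By (12) and (16), every regular, finitely supported $H\in G$ satisfies

$$\nu(\beta_jH)\le d_j+\tfrac14\eta_je(H). \tag{20}$$

Together with (15) and $e\le\gamma$, this gives

$$\eta_j\gamma(\hat H_j)\le2d_j+\tfrac12\eta_j\gamma(\hat H_j).$$

The first assertion of the theorem follows.

Suppose that iteration $s$ ends stage $j$. Then $H^s$ is feasible for the next problem (13). Using (11) and $\eta_{j+1}=2\eta_j$, we get

$$\Theta^{s+1}\ge\Theta_{j+1}(H^s)\ge\Theta^s-\eta_je(H^s)\ge\Theta^s-4d_j. \tag{21}$$

3. We next bound $\Theta_J$ from above. Let $H\in G$ be regular with finite support. By (11) and (20),

$$\Omega(\beta_{j+1}H)\le\Omega(\beta_jH)+d_j+\tfrac14\eta_je(H).$$

Sum over $j<J$ and note that $\sum_{j<J}\eta_j\le\eta_J$. The choice $\Sigma=I$ in (9) gives $\Omega(\beta_0H)\le\beta_0\max_X\|a\|$. Therefore

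$$\Theta_J(H)\le\beta_0\max_X\|a\|+\sum_{j<J}d_j. \tag{22}$$

4. Of the iterations before $k_J$, exactly $J$ end a stage, and the other $k_J-1-J$ add a point. Since $\Theta^1\ge\Theta_0(H^0)$, part 1 and (21) give

$$\Theta^{k_J}\ge\Theta_0(H^0)+\tfrac1{10}(k_J-1-J)-4\sum_{j<J}d_j.$$

Comparison with (22) yields $k_J\le C_0+J+50\sum_{j<J}d_j$. Finally, $J\le\sum_{j<J}d_j$. ∎

**Remark.** Under rule (a), the choice $V=\{0\}$ gives $d_j=O(2^{j/2})$ and hence $\gamma(\tilde H^k)=O(1/k)$. The usual rate is therefore retained when there is no concentration.

## 6. RATES OF CONVERGENCE FOR CONCENTRATED SOLUTIONS

We say that $\Phi$ has *smoothness $r$ on $Z$* if there are constants $K,N_0$ with the following property. Each $z\in Z$ has a subspace $V_z\subset Y$ such that

$$\dim V_z\le N_0,\qquad \operatorname{dist}(\Phi(x),V_z)\le K\|x-z\|^r\quad\text{for }x\in X. \tag{23}$$

If $r$ is an integer and $\Phi$ extends to a $C^r$ map on $R^n$, this follows from Taylor's formula. Take for $V_z$ the span of the derivatives of order less than $r$ at $z$.

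**Theorem 3**

Suppose that:

1. The assumptions of Theorem 2 hold, with rule (a).
2. The error bound (8) holds for some $Z$, $r$ and $M$.
3. $\Phi$ has smoothness $r$ on $Z$.

Then

1. If $Z$ consists of $N$ points, and $d=m+1+NN_0+K^2LM/2$, we have

$$e(\tilde H^k)\le\gamma(\tilde H^k)\le\frac{8d}{\eta_0}\,2^{-(k-C_0)/(51d)}\qquad\text{for }k\ge C_0. \tag{24}$$

2. If $\delta>0$ and, for every $\rho\in(0,1]$, the set $Z$ is covered by at most $N\rho^{-\delta}$ balls of radius $\rho$ centered in $Z$, we have

$$e(\tilde H^k)\le\gamma(\tilde H^k)=O\big(k^{-1-2r/\delta}\big).$$

**Proof**

1. Let $V$ be the sum of the spaces $V_z$, $z\in Z$. Then $\operatorname{dist}(\Phi(x),V)\le K\operatorname{dist}(x,Z)^r$. By (8), the square bracket in (16) is at most

$$\beta_jK\sqrt{Me(H)}-\tfrac14\eta_je(H)\le\beta_j^2K^2M/\eta_j=K^2LM/2.$$

Hence $d_j\le d$ for all $j$. By Theorem 2, stage $J=\lfloor(k-C_0)/(51d)\rfloor$ has ended after $k$ iterations. Its output and all later ones have gap at most $4d\,2^{-J}/\eta_0$. This gives (24).

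2. Let $V$ be the sum of the spaces $V_z$ over the centers of a covering. Then

$$\operatorname{dist}(\Phi(x),V)\le2^rK\big(\operatorname{dist}(x,Z)^r+\rho^r\big).$$

The calculation in part 1 now gives

$$d_j\le m+1+NN_0\rho^{-\delta}+2^rK\beta_j\rho^r+4^rK^2LM/2.$$

Recall that $\beta_j=2^{j/2}\beta_0$. Choose $\rho=2^{-j/(2\delta+2r)}$ and put $\theta=\delta/(2\delta+2r)$. Then $d_j=O(2^{j\theta})$, so that

$$k_j=O(2^{j\theta}),\qquad \gamma(\hat H_j)=O(2^{-j(1-\theta)}).$$

If the last output after $k$ iterations is $\hat H_j$, then $k<k_{j+1}$. Therefore $\gamma(\tilde H^k)=O(k^{-(1-\theta)/\theta})$, and $(1-\theta)/\theta=1+2r/\delta$. ∎

**Corollary**

Let A1 and A3 hold, let $\Psi$ have the form (3), and use rule (a). An estimate of the form (24) holds in each of the following cases:

1. $\Phi$ extends to a $C^\infty$ map on $R^n$, and $p^*\ge c\operatorname{dist}(\cdot,Z)^\kappa$ for some finite $Z$ and some $c,\kappa>0$.
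2. $F$ is strongly convex, $\Phi$ is defined on $R^n$ with $\langle\Phi(x),\Phi(x')\rangle=\exp(-\|x-x'\|^2/2)$, and problem (1)-(2) has a solution with finite support.

**Proof**

Here $f^0(x,H)=\langle\nabla F(\int\Phi\,dH),\Phi(x)\rangle+q(x)$, so A2 holds. In case 1, take an integer $r\ge\kappa/2$ and apply Lemma 1 and Theorem 3.

In case 2, let $Z$ be the support of the solution and take $r=2$. The map $\Phi$ is smooth, and its derivatives at the origin have scalar products with $\Phi(x)$ equal to Hermite polynomials times $\exp(-\|x\|^2/2)$. Hence

$$w(x)=C\exp(-\|x\|^2/2)\prod_{z\in Z}\|x-z\|^2$$

has the form $\langle g,\Phi(x)\rangle$. It vanishes on $Z$, and for large $C$ it is at least $\operatorname{dist}(x,Z)^2$ on $X$. Apply the second case of Lemma 1 and Theorem 3. ∎

**Remark.** In both cases $q$ and the $f^i$ need only be continuous, and the multipliers need not be unique. The algorithm does not use $Z$, $r$, $\kappa$ or $M$. Case 2 includes $\Psi(H)=\|\int\Phi\,d(H-H^*)\|^2$ with $m=0$ and finitely supported $H^*$. In this example $p^*\equiv0$.

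Geometric convergence can also be obtained without a Lipschitz derivative.

**Theorem 4**

Suppose that:

1. The assumptions of Theorem 2 hold, with rule (b).
2. $p^*\ge c\operatorname{dist}(\cdot,Z)^\kappa$, where $Z$ is finite and $c,\kappa>0$.
3. $\Phi$ has smoothness $r>\kappa$ on $Z$.

Then (24) holds for some finite $d$.

**Proof**

Put $\sigma=4D$ and choose $\rho>0$ with $\sigma K\rho^{r-\kappa}\le c/4$. By compactness of $\Phi(X)$, there is a finite-dimensional $V$ which contains all the $V_z$ and satisfies $\sigma\operatorname{dist}(\Phi,V)\le c\rho^\kappa/4$ on $X$. Then

$$\sigma\operatorname{dist}(\Phi(x),V)\le p^*(x)/4,\qquad x\in X.$$

Indeed, this follows from (23) if $\operatorname{dist}(x,Z)\le\rho$, and from the choice of $V$ otherwise. By (7), the square bracket in (16) is nonpositive. Thus $d_j\le m+1+\dim V$ for all $j$, and we conclude as in Theorem 3. ∎

**Remark.** Consider the capacity of a scalar Gaussian channel with positive amplitude and power limits. Here $X$ is an interval, $f^1(x)=x^2-\text{const}$, and $\Psi(H)=\int\pi_H\ln\pi_H\,dt$. The density $\pi_H$ is the convolution of $H$ with the standard normal density $\varphi$.

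We have $f^0(x,H)=\int\varphi(t-x)\ln\pi_H(t)\,dt$, and $|\ln\pi_H(t)|\le C(1+t^2)$ uniformly in $H$. Rule (b) therefore applies to the smooth map $\Phi(x)(t)=(1+t^2)^2\varphi(t-x)$ into $L^2(R)$. The function $p^*$ is analytic, and Smith's proof that the optimal input is discrete [17] shows that it does not vanish identically. Its zeros in $X$ are thus finite in number and of finite order. Theorem 4 gives geometric convergence for all values of the two limits.

We finally show that the exponent in Theorem 3 is exact. The construction rescales the usual sparsity example on a simplex [18].

**Theorem 5**

Let $r\ge1$ and $1\le\delta\le n$ be integers. Let $X=[0,1]^n$, $Z=[0,1]^\delta\times\{0\}$ and $m=0$. For each $k\ge1$ there is a functional (3) with the following properties:

1. It satisfies the assumptions of Theorem 3 with $L=M=1$ and with $K,N_0$ independent of $k$.
2. Every distribution with at most $k$ support points has $e(H)\ge c\,k^{-1-2r/\delta}$, where $c>0$ depends only on $r$ and $\delta$.

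**Proof**

Let $1/\rho=\lceil(2k)^{1/\delta}\rceil$. Divide $Z$ into $N=\rho^{-\delta}$ cubes of side $\rho$, with centers $z_i$. Then $2k\le N\le2^{\delta+1}k$. Take a smooth $\chi$ supported in the open ball of radius $1/2$, with $\chi(0)=1$. In $Y=R^N$ define

$$\Phi_i(x)=\rho^r\chi\Big(\frac{x-z_i}{\rho}\Big),\qquad F(y)=\frac12\sum_{i=1}^N\Big(y_i-\frac{\rho^r}{N}\Big)^2,\qquad q(x)=\operatorname{dist}(x,Z)^{2r}.$$

The $\Phi_i$ have disjoint supports. The derivatives of $\Phi$ of order $r$ are therefore bounded independently of $\rho$, which gives (23). The functional is nonnegative and vanishes at the uniform distribution on the $z_i$. Jensen's inequality gives (8) with $M=1$.

If $H$ has at most $k$ support points, at least $N/2$ coordinates of $\int\Phi\,dH$ vanish. Hence

$$e(H)\ge\frac{\rho^{2r}}{4N}=\frac14N^{-1-2r/\delta},$$

and the upper bound on $N$ gives statement 2. ∎

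Compared with Algorithm 1a of [1], the method makes the same kind of search over $X$, but solves (13) in place of a linear program and a line search. Our estimates count iterations and do not include the cost of solving (13). They also require convexity and the Hilbert-norm condition (17). For the full class of functionals in [1], including the nonconvex ones, we have proved convergence only. Rates for that class, approximate solution of (13), and the removal of old points from $S$ are left for further work.

## REFERENCES

1. A. Gaivoronski, "Optimization of functionals which depend on distribution functions: 1. Nonlinear functional and linear constraints", WP-83-114, IIASA, Laxenburg (1983).
2. D. Yu, S.G. Henderson and R. Pasupathy, "Deterministic and stochastic Frank-Wolfe recursion on probability spaces", arXiv:2407.00307.
3. G. Lan, E. Romeijn and Z. Zhou, "Conditional gradient methods for convex optimization with general affine and nonlinear constraints", *SIAM J. Optim.* 31 (2021).
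4. A. Flinth, F. de Gournay and P. Weiss, "On the linear convergence rates of exchange and continuous methods for total variation minimization", *Math. Program.* 190 (2021).
5. K. Pieper and D. Walter, "Linear convergence of accelerated conditional gradient algorithms in spaces of measures", *ESAIM Control Optim. Calc. Var.* 27 (2021).
6. K. Bredies, M. Carioni, S. Fanzon and D. Walter, "Asymptotic linear convergence of fully-corrective generalized conditional gradient methods", arXiv:2110.06756.
7. A. Hnatiuk and D. Walter, "Lazifying point insertion algorithms in spaces of measures", arXiv:2508.03459.
8. J. Halbey, K. Welzel and S. Pokutta, "Logarithmic oracle complexity for convex minimization with linear oracles", arXiv:2612.41315.
9. E. Gladin, "Dimension-adaptive accuracy certificates for convex optimization", arXiv:2610.11448.
10. Y. Li and J.W. Siegel, "Entropy-based convergence rates of greedy algorithms", *Math. Models Methods Appl. Sci.* 34 (2024).
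11. L. Chizat, "Convergence rates of gradient methods for convex optimization in the space of measures", arXiv:2105.08368.
12. S.P. Tarasov, L.G. Khachiyan and I.I. Erlikh, "The method of inscribed ellipsoids", *Soviet Math. Dokl.* 37 (1988).
13. K. Crammer, M. Dredze and F. Pereira, "Exact convex confidence-weighted learning", *Advances in Neural Information Processing Systems* 21 (2008).
14. M.B. Cohen and R. Peng, "$\ell_p$ row sampling by Lewis weights", *Proc. ACM Symposium on Theory of Computing* (2015).
15. G. Braun, S. Pokutta and D. Zink, "Lazifying conditional gradient algorithms", *J. Mach. Learn. Res.* 20 (2019).
16. H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer (2011), Chapter 18.
17. J.G. Smith, "The information capacity of amplitude- and variance-constrained scalar Gaussian channels", *Information and Control* 18 (1971).
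18. M. Jaggi, "Revisiting Frank-Wolfe: projection-free sparse convex optimization", *Proc. International Conference on Machine Learning* (2013).
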